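# A short proof of the first-order conditions in constrained set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the finite-dimensional problem $\min_C F(x)$, $G(x)\cap(-K)\neq\emptyset$, with set-valued $F$, $G$ and closed convex cones $C$, $K$. Ginchev and Rocca gave a condition on the Dini derivative under which a pair $(x^0,y^0)$ is an isolated minimizer. They assume that $C$ is pointed, $F$ is locally $C$-Lipschitz, $y^0$ is properly efficient in $F(x^0)$, and $G$ is locally Lipschitz and satisfies a proximity condition at feasible points. A short self-contained proof is given under the same hypotheses. It needs neither the renorming lemma nor the estimate on enlarged cones used in the original proof. The companion theorem for $K$-Lipschitz constraints and the necessary condition for weakly efficient points also receive short proofs.

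*Key words:* Set-valued optimization, Isolated minimizers, Dini derivatives, Proper efficiency.

*Math. Subject Classification:* 49J53, 90C29, 90C46.

## 1 Introduction

Let $F:\mathbb{R}^n\rightsquigarrow\mathbb{R}^m$ and $G:\mathbb{R}^n\rightsquigarrow\mathbb{R}^p$ be set-valued functions (svf) whose values are non-empty, and let $C\subset\mathbb{R}^m$, $K\subset\mathbb{R}^p$ be closed convex cones. For the problem

$$\min\nolimits_C F(x),\qquad G(x)\cap(-K)\neq\emptyset, \tag{1}$$

Ginchev and Rocca [6] established first-order conditions extending the single-valued results of [5] and the unconstrained results of [3]. Their three theorems are reproved here with the original numbering. The main one is Theorem 2, the sufficient condition for isolated minimizers. Related notions of strict and sharp minimizers are studied in [4] and [1].

The difficulty in Theorem 2 is that only $F+C$ is Lipschitz, so the difference quotients of $F$ may be unbounded. The proof in [6], the only one known to me, handles this with two lemmas quoted from [3]. The first constructs a Euclidean norm in which $C$ is non-obtuse. The second is an estimate in that norm involving two enlargements of $C$. A second argument by contradiction, nested in the main one, then bounds the quotients. Here all three steps are replaced by adding two relations supplied by the Lipschitz property and reading the bound off their sum, formula (8). The argument works in any norm and uses no dual representation of the oriented distance.

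The outer scheme is that of [6]: argue by contradiction, freeze the direction, and take a cluster point of difference quotients. The idea of combining proper efficiency with a Lipschitz property to compare derivatives of $F+C$ and $F$ goes back to Tanino's work on contingent derivatives [8]; see also Shi [7]. No result of these papers is used in the proofs.

## 2 Preliminaries

The definitions are those of [6]. Each space carries a fixed arbitrary norm, and $\langle\cdot,\cdot\rangle$ is the usual pairing. Given $t_k\to0^+$, the symbols $O(t_k)$ and $o(t_k)$ denote sequences of vectors which, after division by $t_k$, are bounded and tend to zero, respectively.

The positive polar of a closed convex cone $M$ is $M'=\{\eta\mid\langle\eta,v\rangle\ge0\text{ for all }v\in M\}$. For $z^0\in-K$ put

$$K'[-z^0]=\{\eta\in K'\mid\langle\eta,z^0\rangle=0\},\qquad K[-z^0]=(K'[-z^0])'.$$

Directly from this definition, $K[-z^0]$ is a closed convex cone containing $z^0+K$.

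Write $d(v,S)$ for the distance from $v$ to a set $S$, and $D(v,S)=d(v,S)-d(v,S^c)$ for the oriented distance, where $S^c$ is the complement of $S$. Thus $d=\max\{D,0\}$. For a set $P$ let $D(P,S)=\inf_{v\in P}D(v,S)$.

A point $y^0\in S$ is *properly efficient*, written $y^0\in p\text{-Min}_M S$, if there is $a\in(0,1)$ such that the only $w\in S$ with $D(y^0-w,M)\le a\|y^0-w\|$ is $w=y^0$. Since $D(y^0-w,M)\le\|y^0-w-c\|$ for $c\in M$, this gives

$$a\,\|w-y^0\|\le\|w-y^0+c\|\qquad(w\in S,\ c\in M). \tag{2}$$

(This is a form of the super efficiency of Borwein and Zhuang [2].)

The cone $M$ is *pointed* if $M\cap(-M)=\{0\}$. In that case the compact set $\{c\in M\mid\|c\|=1\}$ misses the closed set $-M$, so its points lie at distance at least some $b>0$ from $-M$. Scaling gives the classical normality inequality

$$b\,\|c\|\le\|c+e\|\qquad(c,e\in M). \tag{3}$$

A point $x$ is *feasible* if $G(x)\cap(-K)\ne\emptyset$. Let $x^0$ be feasible and $y^0\in F(x^0)$. The pair $(x^0,y^0)$ is a *w-minimizer* if $F(x)\cap(y^0-\operatorname{int}C)=\emptyset$ for all feasible $x$ near $x^0$. It is an *i-minimizer* if $y^0\in p\text{-Min}_CF(x^0)$ and, for some $A>0$, the inequality $D(F(x)-y^0,-C)\ge A\|x-x^0\|$ holds for all feasible $x$ near $x^0$.

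When $C$ is pointed and $y^0\in p\text{-Min}_CF(x^0)$, the last inequality is equivalent to

$$d(y^0,F(x)+C)\ge A\,\|x-x^0\|. \tag{4}$$

For $x\ne x^0$ this follows from $d=\max\{D,0\}$. At $x=x^0$ both inequalities hold, because $D(0,-C)=0$ and $D(w-y^0,-C)>0$ for $w\in F(x^0)\setminus\{y^0\}$.

An svf $\Phi$ is *locally Lipschitz at* $x^0$ if, for some $L>0$ and all $x^1,x^2$ near $x^0$,

$$\Phi(x^2)\subset\Phi(x^1)+L\|x^2-x^1\|\,\bar B,$$

where $\bar B$ is the closed unit ball. It is *locally $M$-Lipschitz at* $x^0$ if $\Phi+M$ has this property.

For $y^0\in\Phi(x^0)$, the *Dini derivative* $\Phi'(x^0,y^0;u)$ consists of all limits of sequences $(y^k-y^0)/t_k$ with $t_k\to0^+$ and $y^k\in\Phi(x^0+t_ku)$. It will be applied to the svf $(F\times G)(x)=F(x)\times G(x)$.

## 3 First-order optimality conditions

Throughout, $C$ and $K$ are closed convex cones. The necessary condition comes first; the proof of Theorem 2 does not depend on it.

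**Theorem 1 (Necessary conditions, w-minimizers [6])** *If $(x^0,y^0)$ is a w-minimizer of (1) and $z^0\in G(x^0)\cap(-K)$, then for every $u\in\mathbb{R}^n$*

$$(F\times G)'(x^0,(y^0,z^0);u)\cap\big(-(\operatorname{int}C\times\operatorname{int}K[-z^0])\big)=\emptyset. \tag{5}$$

**Proof.** Suppose the intersection contains $(\bar y,\bar z)=\lim_k(y^k-y^0,z^k-z^0)/t_k$, where $t_k\to0^+$ and $(y^k,z^k)\in(F\times G)(x^0+t_ku)$. For large $k$ we have $y^k\in y^0-\operatorname{int}C$, so $x^0+t_ku$ is infeasible and $z^k\notin-K$. Separation gives unit vectors $\eta^k\in K'$ with

$$\langle\eta^k,z^k\rangle>0\ge\langle\eta^k,z^0\rangle .$$

Let $\eta$ be a cluster point of $\{\eta^k\}$. Since $z^k\to z^0$, these inequalities give $\langle\eta,z^0\rangle=0$, so $\eta\in K'[-z^0]$. They also give $\langle\eta^k,z^k-z^0\rangle/t_k>0$, so $\langle\eta,\bar z\rangle\ge0$. But a non-zero element of $K'[-z^0]$ is negative on $-\operatorname{int}K[-z^0]$, a contradiction. □

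**Theorem 2 (Sufficient conditions, i-minimizers [6])** *Let $C$ be pointed, $F$ locally $C$-Lipschitz at $x^0$, and $G$ locally Lipschitz at $x^0$. Let $y^0\in p\text{-Min}_CF(x^0)$ and $z^0\in G(x^0)\cap(-K)$ satisfy, for every $u\ne0$,*

$$(F\times G)'(x^0,(y^0,z^0);u)\cap\big(-(C\times K[-z^0])\big)=\emptyset. \tag{6}$$

*Assume also the condition*

$\mathbb{G}(x^0,z^0)$: *there is $\ell>0$ such that, for each feasible $x$ near $x^0$, some $g\in G(x)\cap(-K)$ satisfies $\|g-z^0\|\le\ell\|x-x^0\|$.*

*Then $(x^0,y^0)$ is an i-minimizer of (1).*

(In [6] the requirement $z^0\in-K$ is implicit in the symbol $K[-z^0]$.)

**Proof.** If the conclusion fails, then by (4) there are feasible points $x^k=x^0+t_ku^k$, with $t_k\to0^+$ and $\|u^k\|=1$, such that $d(y^0,F(x^k)+C)<t_k/k$. Along a subsequence $u^k\to u\neq0$, so that $x^k=x^0+t_ku+o(t_k)$.

Use the Lipschitz property of $F+C$ to move from $x^k$ to $x^0+t_ku$, and again to move from there to $x^0$. This gives $y^k\in F(x^0+t_ku)$, $w^k\in F(x^0)$ and $c^k,e^k\in C$ with

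$$y^0=y^k+c^k+o(t_k),\qquad y^k=w^k+e^k+O(t_k). \tag{7}$$

Adding these relations, we obtain

$$(w^k-y^0)+(c^k+e^k)=O(t_k). \tag{8}$$

By (2) the first bracket is $O(t_k)$. Hence so is the second, and (3) gives $c^k=O(t_k)$.

By $\mathbb{G}(x^0,z^0)$ there are $g^k\in G(x^k)\cap(-K)$ with $q^k:=z^0-g^k=O(t_k)$. Note that $q^k\in z^0+K\subset K[-z^0]$. The Lipschitz property of $G$ gives $z^k\in G(x^0+t_ku)$ with $g^k=z^k+o(t_k)$, that is,

$$z^0=z^k+q^k+o(t_k). \tag{9}$$

The sequence $-(c^k,q^k)/t_k$ is bounded and lies in the closed cone $-(C\times K[-z^0])$, so it has a cluster point there. By (7) and (9), this is also a cluster point of $(y^k-y^0,z^k-z^0)/t_k$. It therefore belongs to $(F\times G)'(x^0,(y^0,z^0);u)$, contrary to (6). □

**Remark 1** The dual forms given in [6] follow by separating a point from the convex cone $-(C\times K[-z^0])$, since $(C\times K[-z^0])'=C'\times K'[-z^0]$. For a fixed $u$, condition (5) is equivalent to the following: for each $(\bar y,\bar z)\in(F\times G)'(x^0,(y^0,z^0);u)$ there is a non-zero pair $(\xi,\eta)\in C'\times K'[-z^0]$ with

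$$\langle\xi,\bar y\rangle+\langle\eta,\bar z\rangle\ge0 .$$

Condition (6) is equivalent to the same statement with strict inequality.

Example 1 of [6] shows that $\mathbb{G}(x^0,z^0)$ cannot be omitted from Theorem 2. Neither can the pointedness of $C$, which supplies (3).

**Example 1** Take $n=p=1$, $m=2$, $C=\mathbb{R}_+\times\mathbb{R}$, $K=\mathbb{R}_+$, $F(x)=\{(0,\sqrt{|x|})\}$ and $G(x)=\{0\}$, with $x^0$, $y^0$, $z^0$ all zero. Both $F+C$ and $G$ are constant, $y^0$ is properly efficient in $F(x^0)=\{y^0\}$, and $\mathbb{G}(x^0,z^0)$ holds. For $u\ne0$ the difference quotients of $F$ tend to infinity in norm, so the Dini derivative is empty and (6) holds. However, $D(F(x)-y^0,-C)=0$ for all $x$, so $(x^0,y^0)$ is not an i-minimizer.

Applying the argument of (7)–(8) to $G$ as well gives the remaining theorem of [6].

**Theorem 3 ([6])** *Theorem 2 remains true if the local Lipschitz property of $G$ is replaced by the following three assumptions: $K$ is pointed, $G$ is locally $K$-Lipschitz at $x^0$, and $z^0\in p\text{-Min}_KG(x^0)$.*

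**Proof.** Follow the proof of Theorem 2 through the choice of $g^k$ and $q^k$. The Lipschitz property of $G+K$ gives $z^k\in G(x^0+t_ku)$, $v^k\in G(x^0)$ and $r^k,s^k\in K$ with

$$g^k=z^k+r^k+o(t_k),\qquad z^k=v^k+s^k+O(t_k).$$

Since $g^k=z^0+O(t_k)$, addition yields $(v^k-z^0)+(r^k+s^k)=O(t_k)$. Inequalities (2) and (3), applied to $K$ and the point $z^0$ of $G(x^0)$, give $r^k=O(t_k)$ as before. Thus (9) holds with $q^k$ replaced by $q^k+r^k$, which is again $O(t_k)$ and lies in $z^0+K$. The last paragraph of the proof of Theorem 2 now applies unchanged. □
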